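# The Optimal Number of Groups for the Fractional Knapsack Problem with Several Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group-based rule for the fractional knapsack problem partitions the items once and gives all members of a group the same fraction of their ceilings. We determine the worst-case number of groups needed to retain a $1-\varepsilon$ share of the optimum for all budget vectors simultaneously. Suppose there are $d$ resources, all costs per unit of value lie in $[1,\kappa]$ with $\kappa\ge2$, and the total value is at most $R$ times the smallest value. Up to factors depending only on $d$, the answer is

$$(\ln\kappa)^d\,\varepsilon^{-d/2}\,\min\Bigl\{1+\frac{\ln R}{\ln\kappa},\ \frac1\varepsilon\Bigr\}^{1/2}.$$

The upper bound holds for all $\varepsilon\le1/2$, and for fixed $d$ the grouping is found in expected polynomial time. The lower bound holds for $\varepsilon\le1/(80d)$ and $R\ge(\kappa/\varepsilon)^{2d+2}$. For fixed $d$ and $\kappa$ and unrestricted values, the answer is $\Theta(\varepsilon^{-(d+1)/2})$, whereas grouping by cost ratios alone needs $\Theta(\varepsilon^{-d})$ groups. In that regime, even an arbitrary replacement instance cannot use asymptotically fewer items.

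## I. Motivation: Grouping Before the Budget Is Known

An instance has $n$ items and $d$ resources. Item $i$ has a value $v_i>0$ and a cost vector $w_i\in\mathbb R^d_{\ge0}$. We measure each item in units of its own ceiling. The optimum at a budget vector $C\in\mathbb R_{\ge0}^d$ is then

$$V(C)=\max\Bigl\{\sum_i v_iz_i:\ z\in[0,1]^n,\ \sum_i z_iw_i\le C\Bigr\}.\tag{1}$$

We call $a_i=w_i/v_i$ the *rate* of item $i$.

A *grouping* is a partition of the items, and $V^{\rm gp}(C)$ is the optimum of (1) over allocations that are constant on each group. Equivalently, each group $G$ becomes a single item with value $v_G=\sum_{i\in G}v_i$ and rate $\sum_{i\in G}v_ia_i/v_G$. We write $\bar a_i$ for the rate of the group containing $i$.

For one resource, Chakraborty [1] proposed grouping items whose attributes lie within a radius $\delta$, so that nearly identical items are not ranked against each other. Each group is served by water-filling, which for unit ceilings is the equal treatment above. The loss bound proved there is linear in $\delta$, although the reported experiments show a faster decay. This raises the basic question about the model: how coarse can a grouping be at a given loss, if it must serve every budget?

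**Assumption 1 (Ranges).** All rates lie in $[1,\kappa]^d$, where $\kappa\ge2$. With $v_{\min}=\min_iv_i$, we have $\sum_iv_i\le Rv_{\min}$. For items of equal value one may take $R=n$.

**Definition 2 (Accuracy).** A grouping is *$\varepsilon$-accurate* if $V^{\rm gp}(C)\ge(1-\varepsilon)V(C)$ for every $C\ge0$.Budgets are respected exactly, and the loss is relative to the optimum at each budget, however small that optimum is. Theorems 10 and 11 show, in the ranges given in the abstract, that the worst-case number of groups is $\Theta_d(\Psi)$, where

$$\Psi=(\ln\kappa)^d\,\varepsilon^{-d/2}\,\min\Bigl\{1+\frac{\ln R}{\ln\kappa},\ \frac1\varepsilon\Bigr\}^{1/2}.\tag{2}$$

Our proofs work with prices. For $p\in\mathbb R^d$ and $t>0$, define the *surplus*

$$S(p,t)=\sum_iv_i\bigl(t-\langle p,a_i\rangle\bigr)_+ .$$

The grouped surplus $S^{\rm gp}$ is the same sum with $\bar a_i$ in place of $a_i$.

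**Lemma 3 (Prices).** Let $V,S$ and $V',S'$ belong to two instances, and let $t,t'>0$ and $b\in\mathbb R$. Then $t'V'(C)\ge tV(C)-b$ for all $C\ge0$ if and only if $S'(p,t')\ge S(p,t)-b$ for all $p\ge0$.

*Proof.* Linear programming duality gives $tV(C)=\min_{p\ge0}\{\langle p,C\rangle+S(p,t)\}$. Maximising jointly over $C$ and $z$ gives $S(p,t)=\max_{C\ge0}\{tV(C)-\langle p,C\rangle\}$ for $p\ge0$. Each identity yields one implication. ∎

**Proposition 4 (Grouping by rates alone).** Let $\varepsilon\le1/2$. A grouping that is chosen from the rates alone, and is $\varepsilon$-accurate for every choice of values, needs $\Theta_d((\ln\kappa/\varepsilon)^d)$ groups in the worst case.

*Proof.* For the upper bound, use cells of side $\varepsilon$ in the coordinates $\ln a$. Spreading the value taken from each group evenly over that group raises each cost by a factor of at most $e^\varepsilon$. Scaling by $e^{-\varepsilon}$ restores feasibility.

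For the lower bound, place an item at each rate whose logarithmic coordinates are multiples of $3\varepsilon$. Suppose two of them share a group. In some resource they have rates $a^-$ and $a^+\ge e^{3\varepsilon}a^-$. Give both value $1$, and let all other values tend to zero. Set that resource's budget to $a^-$ and make the others non-binding. The relative loss tends to

$$\frac{a^+-a^-}{a^++a^-}\ge\tanh(3\varepsilon/2)>\varepsilon .\qquad∎$$

The last quotient is the harmonic factor of [1]. To do better, a grouping must adapt to the way value is distributed over the rates.

## II. The Grouping Algorithm

The algorithm repeatedly merges a constant fraction of the current groups in pairs. One geometric lemma is used twice: to reduce all prices to a short list, and to find pairs that are cheap to merge. Throughout, $|\cdot|$ is the Euclidean norm.

**Lemma 5 (Close pairs).** For each $d$ there is a constant $c_d\ge1$ with the following property. Let $0<\varepsilon\le1$ and $J\ge1$, and put

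$$\psi_J(\varepsilon)=c_d\,\varepsilon^{-d/2}\min\{J,1/\varepsilon\}^{1/2}.$$

Let $g_1,\dots,g_N$ be subgradients of a convex function at points $x_1,\dots,x_N\in[0,2]^d$. Let $M_i\ge|g_i|$ be positive numbers with $\max M_i\le e^J\min M_i$. If $N>\psi_J(\varepsilon)$, then two indices $i\ne j$ are *close*, meaning that

$$|x_i-x_j|^2\le\varepsilon,\qquad\langle g_i-g_j,\ x_i-x_j\rangle\le\varepsilon\max\{M_i,M_j\}.\tag{3}$$

*Proof.* Keep at least half of the indices, chosen so that the first coordinates of their $g_i$ are all nonnegative or all nonpositive. Shift these coordinates away from zero by $\min M_i$. The differences $g_i-g_j$ do not change, and now $\min_jM_j\le|g_i|\le2M_i$.

Write $g_i=e^{\sigma_i}u_i$ with $|u_i|=1$. The numbers $\sigma_i$ lie in an interval of length $J+1$. Put $\delta=\sqrt\varepsilon/9$.

Attach to index $i$ the tube

$$\{x_i+ru_i-h:\ 1\le r\le2,\ h\perp u_i,\ |h|\le\delta\}.$$

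Each tube has volume $\Omega_d(\delta^{d-1})$ and lies in $[-3,5]^d$. Some point $y$ therefore belongs to $Q=\Omega_d(N\delta^{d-1})$ tubes. For these indices write $x_i=y-r_iu_i+h_i$.

Take two such indices and put $\theta=|u_i-u_j|$. We have $\langle u_i,u_j\rangle=1-\theta^2/2$ and $|\langle u_i,h_j\rangle|\le\theta\delta$. Hence

$$\langle u_i,x_i-x_j\rangle\le r_j-r_i+\theta\delta-\theta^2/2 .$$

Combine this with the same inequality for $i$ and $j$ exchanged. Since subgradients are monotone,

$$0\le\frac{\langle g_i-g_j,x_i-x_j\rangle}{|g_i|+|g_j|}\le\xi_{ij}+\theta\delta-\frac{\theta^2}2,\qquad\xi_{ij}=(r_j-r_i)\tanh\frac{\sigma_i-\sigma_j}2 .\tag{4}$$

In particular, $\xi_{ij}\ge-\delta^2/2$.

Suppose $|r_i-r_j|\le\delta$ and $\xi_{ij}\le\delta^2$. Then (4) forces $\theta\le3\delta$, so

$$|x_i-x_j|\le\delta+2\theta+2\delta\le9\delta .$$

It also gives $\langle g_i-g_j,x_i-x_j\rangle\le6\delta^2\max\{M_i,M_j\}$. Thus $i$ and $j$ are close.

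Now assume that no pair is close. List the $Q$ indices in nondecreasing order of $r_i$. Call a step between consecutive indices *long* if $\Delta r>\delta$, and *short* otherwise.

There are at most $1/\delta$ long steps. If $\sigma$ rises on such a step, then $\xi\ge-\delta^2/2$ gives $\tanh(\Delta\sigma/2)\le\delta/2$, and so $\Delta\sigma\le2\delta$. The total rise over long steps is therefore at most $2$.

Every short step has $\xi>\delta^2$. On such a step $\sigma$ falls, $\Delta r>\delta^2$, and $\Delta r\,|\Delta\sigma|>2\delta^2$. Summing over short steps, we have $\sum\Delta r\le1$ and $\sum|\Delta\sigma|\le J+3$. By the Cauchy–Schwarz inequality, the number of short steps is at most

$$\min\Bigl\{\delta^{-2},\ \delta^{-1}\sqrt{(J+3)/2}\Bigr\}.$$

It follows that $Q=O(\delta^{-1}\min\{J,1/\varepsilon\}^{1/2})$. Hence $N\le\psi_J(\varepsilon)$ for a suitable $c_d$. ∎

**Definition 6 (Faithful grouping).** For $\eta,\beta>0$, a grouping is *$(\eta,\beta)$-faithful* if

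$$(1+\eta)\bigl(V^{\rm gp}(C)+\beta\bigr)\ge V(C)+\beta\qquad\text{for all }C\ge0.$$

When faithful groupings with the same $\beta$ are applied in succession, the factors $1+\eta$ multiply. By Lemma 3, faithfulness is equivalent to

$$S^{\rm gp}(p,1+\eta)\ge S(p,1)-\eta\beta\qquad\text{for all }p\ge0.\tag{5}$$

**Lemma 7 (One merging round).** Consider $N$ items with rates in $[1,2]^d$ and total value $T$. Let $\beta>0$, $0<\varepsilon\le1$ and $J\ge1+\ln(1+T/\beta)$. If $N>2\psi_J(\varepsilon)$, then there are at least $N/400$ disjoint pairs whose merging is $((2d+13)\varepsilon,\beta)$-faithful. The two rates in each pair are within distance $\sqrt\varepsilon$.

*Proof.* For a price $p\ge0$, put

$$H_p=\{i:\langle p,a_i\rangle<1\},\qquad\alpha_p=\beta+\sum_{i\in H_p}v_i .$$

*Step 1: a short list of prices.* Let $P_0=\frac{\varepsilon}{2d}\mathbb Z^d\cap[0,1]^d$. The convex function $S(\cdot,1)$ has the subgradient $g_p=-\sum_{i\in H_p}v_ia_i$ at $p$. Its norm is at most $M_p=2d\alpha_p$, and the numbers $M_p$ vary by a factor of at most $1+T/\beta$.

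Scan $P_0$ in nonincreasing order of $\alpha_p$. Keep a price unless it is close, in the sense of (3), to one already kept. By Lemma 5, the set $P$ of kept prices has size at most $\psi_J(\varepsilon)<N/2$.

Every $p'\in P_0$ thus has a representative $p\in P$ with $|p-p'|\le\sqrt\varepsilon$ and $\langle g_p-g_{p'},p-p'\rangle\le2d\varepsilon\alpha_p$. The subgradient inequality at $p'$ then gives

$$\sum_{i\in H_p}v_i\bigl(1-\langle p',a_i\rangle\bigr)=S(p,1)+\langle g_p,p'-p\rangle\ge S(p',1)-2d\varepsilon\alpha_p .\tag{6}$$

*Step 2: a distribution on pairs.* Let $A=\{i,j\}$ be a pair of items and $p\in P$. If $i\in H_p$ and $j\notin H_p$, define the *charge*

$$c_p(A)=\frac{v_iv_j}{v_i+v_j}\cdot\frac{\langle p,a_j-a_i\rangle}{\alpha_p}\ \ge0 .$$

The charge is zero if both items or neither lie in $H_p$. Call $A$ *admissible* if $|a_i-a_j|^2\le\varepsilon$ and $\sum_{p\in P}c_p(A)\le8\varepsilon$.

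We claim that some distribution on admissible pairs satisfies

$$\mathbb E\,c_p(A)\le\frac{24\varepsilon}N\quad\text{for all }p\in P,\qquad\Pr(i\in A)\le\frac{24}N\quad\text{for all }i.\tag{7}$$

Take nonnegative weights $\lambda_p,y_i$ with total sum $1$. By the minimax theorem, it suffices to find an admissible pair with

$$\varepsilon^{-1}\sum_p\lambda_pc_p(A)+y_i+y_j\le24/N.\tag{8}$$

Put $\omega_p=\lambda_p+1/|P|$, so that $\sum_p\omega_p\le2$. The convex function

$$a\mapsto\sum_{p\in P}\frac{\omega_p}{\alpha_p}\bigl(1-\langle p,a\rangle\bigr)_+$$

has the subgradient $g_i=-\sum_{p:\,i\in H_p}\omega_pp/\alpha_p$ at $a_i$. Define

$$M_i=\frac2T+\sum_{p:\,i\in H_p}\frac{\omega_p}{\alpha_p}.$$

If $i\in H_p$, then $|p|\le\langle p,a_i\rangle<1$, so $|g_i|\le M_i$. Moreover $2/T\le M_i\le2/T+2/\beta$ and $\sum_iv_iM_i\le4$.

By Markov's inequality, at least $N/2$ items have both $v_iM_i\le16/N$ and $y_i\le4/N$. Lemma 5 gives a close pair $A=\{i,j\}$ among them. For this pair,

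$$\sum_p\omega_pc_p(A)=\frac{v_iv_j}{v_i+v_j}\langle g_i-g_j,a_i-a_j\rangle\le\varepsilon\min\{v_i,v_j\}\max\{M_i,M_j\}\le\frac{16\varepsilon}N .$$

Since $\omega_p\ge1/|P|\ge2/N$, the pair is admissible. Since $\omega_p\ge\lambda_p$, it satisfies (8). This proves (7).

*Step 3: rounding.* Draw $s=\lceil N/200\rceil$ pairs $A_1,\dots,A_s$ independently from this distribution. Put

$$X_{k,p}=\sum_{k'\ne k}c_p(A_{k'})\,\mathbf 1\{c_p(A_{k'})\le c_p(A_k)\}.$$

Discard $A_k$ if it meets another sampled pair, or if $X_{k,p}>3\varepsilon$ for some $p\in P$.

Condition on $A_k$. By (7), it meets another pair with probability at most $48(s-1)/N\le0.24$. Each $X_{k,p}$ has mean at most $0.12\varepsilon$ and variance at most $0.12\varepsilon\,c_p(A_k)$. Chebyshev's inequality and admissibility give

$$\sum_p\Pr(X_{k,p}>3\varepsilon\mid A_k)\le\sum_p\frac{0.12\varepsilon\,c_p(A_k)}{(2.88\varepsilon)^2}\le0.12 .$$

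Each pair is therefore discarded with probability at most $0.36$. With probability at least $0.28$, at least $s/2\ge N/400$ pairs survive.

The survivors are disjoint. For a given $p$, let $A_k$ be a survivor of largest charge. The total charge of the survivors is at most $c_p(A_k)+X_{k,p}\le11\varepsilon$. After they are merged, we thus have

$$\sum_{i\in H_p}v_i\langle p,\bar a_i-a_i\rangle=\alpha_p\sum_{A\text{ merged}}c_p(A)\le11\varepsilon\alpha_p\qquad(p\in P).\tag{9}$$

The equality uses the fact that a pair contained in $H_p$ contributes zero.

*Step 4: all prices.* Put $\eta=(2d+13)\varepsilon$. We verify (5) at an arbitrary price $\hat p\ge0$. If a coordinate of $\hat p$ exceeds $1$, then $S(\hat p,1)=0$ and there is nothing to prove.

Otherwise, round $\hat p$ down to $p'\in P_0$, and let $p$ be the representative of $p'$. Write

$$\langle\hat p,\bar a_i\rangle=\langle p',a_i\rangle+\langle p,\bar a_i-a_i\rangle+\langle p'-p,\bar a_i-a_i\rangle+\langle\hat p-p',\bar a_i\rangle .$$

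Each of the last two terms is at most $\varepsilon$. Using (6) and (9),

$$S^{\rm gp}(\hat p,1+\eta)\ge\sum_{i\in H_p}v_i\bigl(1+\eta-\langle\hat p,\bar a_i\rangle\bigr)\ge\eta(\alpha_p-\beta)+S(p',1)-(2d+13)\varepsilon\alpha_p .$$

The right side equals $S(p',1)-\eta\beta$, and $S(p',1)\ge S(\hat p,1)$ because $p'\le\hat p$. ∎

### A. Algorithm and complexity

Given $0<\varepsilon\le1/2$, set

$$\Lambda=1+\lfloor\log_2\kappa\rfloor,\qquad K=200(d+1),\qquad\varepsilon_k=\frac{2^{-k}\varepsilon}{8K(2d+13)}\quad(k\ge0).$$

For $b\in\{1,2,4,\dots,2^{\Lambda-1}\}^d$, the *box* with corner $b$ is $\prod_\ell[b_\ell,2b_\ell)$. A *chain* is a maximal sequence of boxes with corners $b,2b,4b,\dots$. The first corner of a chain has a coordinate equal to $1$. Hence there are at most $d\Lambda^{d-1}$ chains, each with at most $\Lambda$ boxes.

**Algorithm 1.** Process each nonempty box separately, starting from singleton groups.

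1. Let $T$ be the total value in the box. Let $\beta$ be $v_{\min}$ plus the total value in the earlier boxes of its chain. Put $J=1+\lceil\log_2(1+T/\beta)\rceil$.
2. Rescale the resources so that the box becomes $[1,2)^d$.
3. While the number $N$ of groups exceeds $2\psi_J(\varepsilon_0)$, choose the largest $k$ with $N>2\psi_J(\varepsilon_k)$. Apply Lemma 7 with parameter $\varepsilon_k$, treating the current groups as items.

Merging preserves $T$ and keeps all rates in the box. Rescaling resources does not affect faithfulness.

**Theorem 8 (Complexity).** For fixed $d$ and rational input, Algorithm 1 runs in expected polynomial time.

*Proof.* Each box takes $O(\log n)$ rounds. In each round $N\ge\varepsilon_k^{-d/2}$, so the grid $P_0$ has $O_d(N^2)$ points. The distribution in (7) is found by a linear program with $O(N^2)$ variables. Step 3 is repeated until it succeeds, which takes $O(1)$ trials in expectation. Group rates are quotients of subset sums of the input, so their bit lengths stay polynomial. ∎

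Once a budget is given, the allocation is obtained from (1) with one variable per group. A basic optimal solution funds at most $d$ groups partially.

## III. Theoretical Guarantees

**Lemma 9 (One box).** In each box, Algorithm 1 returns an $(\varepsilon/2,\beta)$-faithful grouping with at most $2\psi_J(\varepsilon_0)$ groups. In the rescaled coordinates, $|\bar a_i-a_i|=O_d(\sqrt\varepsilon)$ for every item.

*Proof.* The group count is the stopping condition. The index $k$ never increases. While it is in use,

$$2\psi_J(\varepsilon_k)<N\le2\psi_J(\varepsilon_{k+1})\le2^{(d+1)/2}\cdot2\psi_J(\varepsilon_k).$$

Each round multiplies $N$ by at most $1-1/400$, so each index is used at most $K$ times. The product of the faithfulness factors is therefore at most

$$\exp\Bigl(K(2d+13)\sum_k\varepsilon_k\Bigr)=e^{\varepsilon/4}\le1+\varepsilon/2 .$$

The rate of an item's group moves by at most $K\sum_k\sqrt{\varepsilon_k}=O_d(\sqrt\varepsilon)$ in total. ∎

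**Theorem 10 (Upper bound).** Under Assumption 1 and for $0<\varepsilon\le1/2$, Algorithm 1 returns an $\varepsilon$-accurate grouping with $O_d(\Psi)$ groups. In each resource, the rates within a group agree up to a factor $1+O_d(\sqrt\varepsilon)$.

*Proof.* It suffices to prove accuracy for each chain separately, because a budget can be divided among the chains as an optimal allocation divides it. Fix a chain with corners $b_t$, box values $T_t$, and $\beta_t=v_{\min}+\sum_{s<t}T_s$. Let $V$ and $S$ refer to this chain, and put $\eta=\varepsilon/2$.

For a price $p\ge0$, there are three kinds of box.

- If $\langle p,b_t\rangle\ge1$, the box contributes nothing to $S(p,1)$.
- If $\langle p,b_t\rangle\le1/2$, then $\langle p,a\rangle\le1$ throughout the box. Its contribution to $S^{\rm gp}(p,1+\eta)-S(p,1)$ is exactly $\eta T_t$.
- At most one box has $1/2<\langle p,b_t\rangle<1$. By Lemma 9 and (5), it contributes at least $-\eta\beta_t$ to that difference. All earlier boxes are of the second kind.

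Summing gives $S^{\rm gp}(p,1+\eta)\ge S(p,1)-\eta v_{\min}$. By Lemma 3,

$$(1+\eta)V^{\rm gp}(C)\ge V(C)-\eta v_{\min}.$$

If $V(C)\ge v_{\min}$, this yields $V^{\rm gp}(C)\ge(1-\varepsilon)V(C)$.

If $0<V(C)<v_{\min}$, put $\gamma=v_{\min}/V(C)>1$. An optimal allocation has $v_iz_i\le V(C)$, so $\gamma z$ still respects the ceilings. Hence $V(\gamma C)\ge v_{\min}$, and

$$V^{\rm gp}(C)\ge V^{\rm gp}(\gamma C)/\gamma\ge(1-\varepsilon)v_{\min}/\gamma=(1-\varepsilon)V(C).$$

To count the groups, note that $J_t\le2+\log_2(\beta_{t+1}/\beta_t)$. The logarithms telescope, so $\sum_tJ_t\le2\Lambda+\log_2(1+R)$. By Cauchy–Schwarz,

$$\sum_t\min\{J_t,1/\varepsilon_0\}^{1/2}\le\Lambda\min\Bigl\{2+\frac{\log_2(1+R)}\Lambda,\ \frac1{\varepsilon_0}\Bigr\}^{1/2}.$$

Multiplying by $2c_d\varepsilon_0^{-d/2}$ and by the number of chains gives $O_d(\Psi)$. The last assertion follows from Lemma 9. ∎

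The same bound holds if rates may also be zero. One first separates the items according to the set of resources that they use.

The lower bound comes from averaging the price inequalities against a power of the coordinate product. The average shows that a group is nearly lossless only on a thin slab in logarithmic coordinates.

**Theorem 11 (Tightness).** Let $\kappa\ge2$, $0<\varepsilon\le1/(80d)$ and $R\ge(\kappa/\varepsilon)^{2d+2}$. There is an instance with at most $R$ items, all of value $1$ and with rates in $[1,\kappa]^d$, for which every $\varepsilon$-accurate grouping has $\Omega_d(\Psi)$ groups.

*Proof.* Put

$$q=\min\Bigl\{\frac1{80d\varepsilon},\ \frac{\ln R}{2d\ln\kappa}\Bigr\}\ge1,\qquad\Phi(a)=\prod_\ell a_\ell^{-q}.$$

Call $a$ a *site* if $\ln a\in\varepsilon\mathbb Z^d\cap[0,\ln\kappa]^d$. The number $N_0$ of sites satisfies $(\ln\kappa/\varepsilon)^d\le N_0\le(\kappa/\varepsilon)^d$.

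Place $\lceil1/\Phi(a)\rceil$ items of value $1$ at each site. The sum of $\Phi(a_i)$ over the items at one site lies in $[1,2]$. The number of items is at most $2\kappa^{qd}N_0\le2\sqrt R\,(\kappa/\varepsilon)^d\le R$.

Take an $\varepsilon$-accurate grouping. By Lemma 3, $S^{\rm gp}(p,1)\ge S(p,1-\varepsilon)$ for all $p\ge0$. The substitution $p_\ell=tx_\ell/a_\ell$ shows that

$$\int_{p\ge0}\bigl(t-\langle p,a\rangle\bigr)_+\prod_\ell p_\ell^{q-1}\,dp=c\,t^{1+qd}\,\Phi(a),$$

where $0<c<\infty$ depends only on $q$ and $d$. Integrating the price inequality therefore gives

$$\sum_i\Phi(\bar a_i)\ge(1-\varepsilon)^{1+qd}\sum_i\Phi(a_i)\ge(1-2qd\varepsilon)\sum_i\Phi(a_i).\tag{10}$$

Define $D_i$ by

$$\Phi(a_i)D_i=\Phi(a_i)-\Phi(\bar a_i)-\langle\nabla\Phi(\bar a_i),a_i-\bar a_i\rangle .$$

With $y_\ell=\ln(a_{i\ell}/\bar a_{i\ell})$ and $s=q\sum_\ell y_\ell$, direct calculation gives

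$$D_i=\bigl[1-e^s(1-s)\bigr]+qe^s\sum_\ell\bigl(e^{y_\ell}-1-y_\ell\bigr).\tag{11}$$

Both terms are nonnegative. The linear terms in the definition of $D_i$ cancel within each group, so (10) implies $\sum_i\Phi(a_i)D_i\le4qd\varepsilon N_0$. Put $\tau=8qd\varepsilon\le1/10$. At least half of the sites must then hold an item with $D_i\le\tau$.

Consider such an item. The bracket in (11) equals $\int_0^ste^t\,dt$. It exceeds $1/4$ when $|s|\ge1$, and is at least $s^2/(2e)$ when $|s|\le1$. Thus $|s|\le1$ and $s^2\le2e\tau$.

It follows that $e^{y_\ell}-1-y_\ell\le e\tau/q<1/e$ for each $\ell$. This forces $|y_\ell|\le1$ and $y_\ell^2\le2e^2\tau/q$. Altogether,

$$|y_\ell|=O_d(\sqrt\varepsilon)\ \text{ for all }\ell,\qquad\Bigl|\sum_\ell y_\ell\Bigr|=O_d\bigl(\sqrt{\varepsilon/q}\bigr).\tag{12}$$

Fix a group and count the sites satisfying (12) relative to its rate. Each of the first $d-1$ coordinates has $O_d(\varepsilon^{-1/2})$ possible values. Since $q\varepsilon\le1$, the last coordinate then has $O_d((q\varepsilon)^{-1/2})$ possible values.

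One group therefore accounts for $O_d(\varepsilon^{-d/2}q^{-1/2})$ sites. The number of groups is at least

$$\Omega_d\bigl(N_0\,\varepsilon^{d/2}\sqrt q\bigr)=\Omega_d(\Psi).\qquad∎$$

For unrestricted values, the same order is needed even if the summary is allowed to invent new items and to err in both directions.

**Theorem 12 (No smaller instance).** Let $\kappa\ge2$ and $0<\varepsilon\le1/(80d)$. There is an instance with rates in $[1,\kappa]^d$ that has the following property. Every instance whose optimum $V'$ satisfies $(1-\varepsilon)V\le V'\le(1+\varepsilon)V$ at all budgets has $\Omega_d\bigl((\ln\kappa)^d\varepsilon^{-(d+1)/2}\bigr)$ items.

*Proof.* Put $\delta=\sqrt{16ed\varepsilon}<1$. Take all $y\in[0,\ln\kappa]^d$ whose first $d-1$ coordinates are multiples of $\delta$ and whose coordinate sum is a multiple of $8d\varepsilon$. There are $N=\Omega_d((\ln\kappa)^d\varepsilon^{-(d+1)/2})$ such points. List them as $y^1,\dots,y^N$ by nondecreasing coordinate sum.

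With exponentials taken coordinatewise, define

$$a_j=e^{y^j},\qquad p_j=e^{-y^j}/d,\qquad v_j=(10N/\varepsilon^2)^j .$$

Then $\langle p_j,a_j\rangle=1$. For $k>j$, writing $\Delta=y^k-y^j$, we have

$$\langle p_j,a_k\rangle=1+\frac1d\sum_\ell\Delta_\ell+\frac1d\sum_\ell\bigl(e^{\Delta_\ell}-1-\Delta_\ell\bigr)\ge1+8\varepsilon .$$

Indeed, either $\sum_\ell\Delta_\ell\ge8d\varepsilon$, or that sum is zero and some $|\Delta_\ell|\ge\delta$.

Suppose the second instance has fewer than $N$ items. By Lemma 3,

$$S'(p_j,1+2\varepsilon)\ge S\bigl(p_j,(1-\varepsilon)(1+2\varepsilon)\bigr)\ge\varepsilon v_j/2 .$$

So it has an item with value $v'\ge\varepsilon v_j/(3N)$ and a rate satisfying $\langle p_j,a'\rangle<1+2\varepsilon$. Lemma 3 also gives

$$\varepsilon v'\le S'(p_j,1+3\varepsilon)\le S(p_j,1+8\varepsilon)\le(1+8\varepsilon)\sum_{k\le j}v_k\le3v_j .$$

Thus the second instance has a value in each interval $[\varepsilon v_j/(3N),\,3v_j/\varepsilon]$. These $N$ intervals are disjoint, a contradiction. ∎

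## IV. Related Work

The model and the harmonic factor come from [1], which treats one resource and a given grouping. Error bounds for a given aggregation of a linear program go back to Geoffrion [2] and Zipkin [3], and are surveyed in [4]. Wilson [5] showed that $m$ priority classes lose $O(m^{-2})$ in one-dimensional rationing, and McAfee [6] studied the corresponding question for matching. Stability of the allocation, the other concern of [1], is studied in [7], [8].

The attainable value–cost vectors of (1) form a zonotope, and a grouping defines an inscribed zonotope. The approximations of Bourgain and Lindenstrauss [9] and Matoušek [10] reweight the generators and measure error against the size of the whole body. In view of the partitions used in [10], we regard the rate $\varepsilon^{-d/2}$ for such additive error as essentially known. Kartowsky and Tal [11] obtain the analogous rate by merging pairs, for the single objective of mutual information. The exponent $(d+1)/2$ also occurs in approximate halfspace range searching [12]. We know of no earlier result giving (2), or the bound $\varepsilon^{-(d+1)/2}$ for $d\ge2$, for one partition that is accurate relative to every budget.

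Several ingredients of the proofs are borrowed. Moving points along their normals before packing them is the idea behind the polytope approximations of Dudley [13] and Bronshtein and Ivanov [14]. Lemma 5 adapts it to gradients of widely different sizes. Building a partition from pairs that few hyperplanes separate follows Chazelle and Welzl [15], and Har-Peled [16] gave a linear programming version of that method. The discarding rule in Step 3 is the sorted alteration used for packing integer programs by Chekuri, Quanrud and Torres [17].

## V. Summary

For fixed $d$ and $\kappa$ and small $\varepsilon$, the worst-case numbers of groups are as follows.

| Setting | Groups |
|---|---|
| Grouping chosen from the rates alone | $\Theta(\varepsilon^{-d})$ |
| Best grouping, unrestricted values | $\Theta(\varepsilon^{-(d+1)/2})$ |
| Best grouping, at most $n$ items of equal value, $(\kappa/\varepsilon)^{2d+2}\le n\le e^{1/\varepsilon}$ | $\Theta(\varepsilon^{-d/2}\sqrt{\ln n})$ |

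With one resource and unrestricted values, grouping by proximity of rates is optimal in order. With two or more resources it is polynomially wasteful. Suitably chosen groups of radius $O(\sqrt\varepsilon)$ lose only an $\varepsilon$ share at every budget. For unrestricted values, their worst-case number matches that of any replacement instance up to a constant.

These results concern the efficiency of grouping, and they do not assert that the grouping varies continuously with the data. The constants depend on $d$ and have not been optimised, and the algorithm has not been tested experimentally.
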